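# Least Jacobian information for inverse-free feedback linearization with an isotropic Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract**: The inverse-free controller of Zhang, Liao, Chen and He integrates the residual of the implicit control equation through the transposed Jacobian. We determine how little such a controller may know about the Jacobian. The controller is a high-gain integrator with an invertible gain matrix. The $m\times m$ Jacobian is random and isotropic, meaning that its law is invariant under left multiplication by orthogonal matrices. It is proved that the number of right half-plane eigenvalues of every invertible isotropic real matrix is dominated, in the convex order, by the number of heads in $m$ fair coin tosses. In particular, the matrix is Hurwitz with probability at most $2^{-m}$. Consequently, a gain that leaves $d$ unstable modes on average must carry at least $m[1-H(d/m)]$ bits about the Jacobian, where $H$ is the binary entropy. This bound is sharp for every isotropic law. The result is applied to an aircraft outer-loop controller.

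## 1 Introduction

When a plant is not affine in its $m$ inputs, feedback linearization leads to an implicit equation $h(x,u)=0$ for the control. Zhang, Liao, Chen and He [1] solve this equation dynamically. For set-point control they avoid inverting the Jacobian $J=\partial h/\partial u$ by using the law $\dot u=-K_sJ^Th$. This law still uses all $m^2$ entries of $J$. We ask how far that dependence can be reduced.

Much less is known to be sufficient. For one input, the sign of $J$ is enough [2]. For several inputs, the construction of Fisher and Fuller [3] stabilizes a matrix from the signs of its $m$ leading principal minors, provided these are nonzero and the gains are widely separated. The same signs serve as prior information in multivariable adaptive control [4]. Mårtensson [5] showed that one finite list of gains contains a stabilizing member for every invertible $J$. These results do not exclude a better encoding that uses fewer bits. To exclude one, we must bound the performance of every fixed gain, however ill-conditioned.

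This is a question about random matrices. The number of unstable eigenvalues has been studied for particular Gaussian models of large size [6]. For general isotropic laws, Dedieu and Shub [7] and Armentano, Chinta, Sahi and Shub [8] compare the eigenvalue moduli of one matrix with the growth rates of a long product. Reddy [9] describes the eigenvalues of such products. We prove a comparison of this kind for the signs of the real parts: for every invertible isotropic real matrix, the number of unstable eigenvalues is dominated by the fair binomial law in the convex order. To our knowledge this is new, as is its special case $\mathbb P(\text{Hurwitz})\le2^{-m}$. It shows that the Fisher–Fuller encoding is optimal for high-gain integrators with an isotropic Jacobian.

The proof uses real Schur coordinates [10], Brownian motion on the general linear group [11], and the method of polynomials with the half-plane property [12][13]. Section 2 proves the comparison and derives the exact information bound. Section 3 treats the aircraft model of [1], and Section 4 gives two exact examples.

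## 2 Inverse-free control with partial Jacobian information

### 2.1 Controller design

Consider the system

$$\dot x=f(x,u),\qquad y=g(x),\qquad x\in\mathbb R^n,\quad u,y\in\mathbb R^m. \tag{1}$$

As in [1], let $v(x,u)$ collect the first output derivatives in which the input appears, and let $z(x)$ be their prescribed values. Put $h=v-z$. Let $J=\partial v/\partial u$ be evaluated at a set point, where $f=0$ and $h=0$. We study the controllers

$$\dot u=-kQh(x,u), \tag{2}$$

where $k>0$ and $Q$ is invertible. The choice in [1] is $kQ=K_sJ^T$. Only the value of $Q$ at the set point enters the linearization.

We call the eigenvalues of $-JQ$ the *solver modes*. Write $\nu(A)$ for the number of eigenvalues of $A$ with positive real part, counted with multiplicity.

As $k\to\infty$, $n$ closed-loop poles tend to the eigenvalues of the ideal loop matrix $f_x-f_uJ^{-1}h_x$. The other $m$ poles are $k(\lambda+o(1))$, where $\lambda$ runs over the solver modes [14, Chapter 2]. Suppose the ideal loop matrix is Hurwitz and no solver mode lies on the imaginary axis. Then, for all large $k$, the closed loop has exactly $\nu(-JQ)$ unstable poles, and it is exponentially stable when this number is zero.

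Let $\Delta_j$ be the leading principal minors of $J$, with $\Delta_0=1$. When they are nonzero, the Fisher–Fuller gain is

$$Q_\delta=\operatorname{diag}(\varepsilon_1,\varepsilon_2\delta,\dots,\varepsilon_m\delta^{m-1}),\qquad \varepsilon_j=\operatorname{sgn}(\Delta_j/\Delta_{j-1}), \tag{3}$$

with $\delta>0$ small.

### 2.2 Stability analysis

A random real $m\times m$ matrix $A$ is *isotropic* if $OA$ has the same law as $A$ for every $O\in O(m)$. Throughout, $U$ is uniformly distributed on $O(m)$, and $\sigma_1\ge\dots\ge\sigma_m$ denote singular values.

**Assumption 1**: The Jacobian $J$ is isotropic and almost surely invertible.

This holds for $J=UJ_0$ with any fixed invertible $J_0$. It also holds when the rows of $J$ are independent copies of a nondegenerate centered Gaussian vector.

**Lemma 1**: For invertible $M$, the matrix $UM$ almost surely has nonzero leading principal minors and no eigenvalue on the imaginary axis.

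**Proof**: Each minor is analytic in $U$. Each component of $O(m)$ contains a $U$ that makes $UM$ triangular, so no minor vanishes identically on a component.

An imaginary pair of eigenvalues gives an invariant plane $V$ on which $UM$ has zero trace and positive determinant. For fixed $V$, the matrices $U$ with $UMV=V$ form a coset of $O(2)\times O(m-2)$. A rotation through $\theta$ times a positive definite $2\times2$ matrix has zero trace only when $\cos\theta=0$. Hence the admissible pairs $(U,V)$ form a semialgebraic set of dimension $2(m-2)+\dim O(m-2)=\dim O(m)-1$. Its projection to $O(m)$ is null. □

The next lemma is a block form of the Fisher–Fuller argument [3].

**Lemma 2**: Let $M$ be a block matrix with invertible leading block submatrices. Let $\Gamma_a$ be the Schur complement of the first $a-1$ blocks in the first $a$ blocks. Let $Q=\operatorname{diag}(\rho_1Q_1,\rho_2Q_2,\dots)$ vary so that $\rho_a>0$, $\rho_{a+1}/\rho_a\to0$, and each $Q_a$ tends to an invertible $\bar Q_a$. Then the eigenvalues of $MQ$ are $\rho_a(\lambda+o(1))$, where $\lambda$ runs over the eigenvalues of $\Gamma_a\bar Q_a$.

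**Proof**: The number $\rho_a\xi$ is an eigenvalue exactly when $\det(\rho_a\xi Q^{-1}-M)=0$. Multiply block row $b$ by $\rho_b/\rho_a$ for every $b>a$. The determinant then tends to a nonzero constant times a power of $\xi$ times $\det(\xi\bar Q_a^{-1}-\Gamma_a)$. Hurwitz's theorem gives the stated eigenvalues. The scales are distinct, so these account for all $m$ of them. □

For blocks of size one, $\Gamma_j$ is the ratio of consecutive leading minors. Negating row $j$ changes the sign of $\Gamma_j$ only. Thus, for an invertible isotropic matrix, these $m$ signs are independent and fair.

**Lemma 3** (cf. [10]): Write a matrix with an invariant flag as $A=OTO^T$, where $O$ is orthogonal and $T$ is block upper triangular with fixed block sizes. This representation is unique up to orthogonal changes of basis within the blocks, and

$$dA=c\,R(T)\,dT\,dO. \tag{4}$$

Here $c>0$ is constant, and $R(T)$ is the product of $|\lambda-\lambda'|$ over unordered pairs of eigenvalues from different diagonal blocks.

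**Proof**: Vary $O$ in the direction $X-X^T$, with $X$ strictly block lower triangular. The part of $O^T(dA)O$ below the diagonal blocks is that of $XT-TX$. Its $(a,b)$ block is $X_{ab}T_{bb}-T_{aa}X_{ab}$, plus terms in blocks of $X$ farther from the diagonal. The Jacobian is therefore the product of the determinants of these Sylvester operators. □

**Lemma 4** [11]: Let $G_t$ solve the Stratonovich equation $dG=G\circ d\mathcal B$, $G_0=I$, where the entries of $\mathcal B$ are independent standard Brownian motions. Then $t^{-1}\ln\sigma_j(G_t)\to(m+1-2j)/2$ almost surely.

The following inequality is the algebraic core of the proof. It concerns all ways of reflecting part of a real matrix's spectrum in the imaginary axis.

**Lemma 5**: Let $\lambda_1,\dots,\lambda_\ell$, $\ell\ge1$, be distinct numbers with positive real parts, forming a set closed under conjugation. Let $\omega$ be real. For $S\subset\{1,\dots,\ell\}$ put

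$$w(S)=\prod_{j\in S,\ l\notin S}\frac{|\lambda_j+\bar\lambda_l|}{|\lambda_j-\lambda_l|},\qquad q(S)=\sum_{j\in S}\frac{2\operatorname{Re}\lambda_j}{|\lambda_j+i\omega|^2}.$$

Call $S$ *closed* if it splits no conjugate pair. Then, for every nondecreasing $\psi$,

$$\sum_{S\text{ closed}}w(S)\,[q(S)-q(S^c)]\,\psi(|S|)\ge0. \tag{5}$$

**Proof**: *Step 1: determinantal form.* The matrix $K=[1/(\lambda_j+\bar\lambda_l)]$ is the Gram matrix of the functions $e^{-\lambda_jt}$ on $(0,\infty)$, so it is positive definite. Put

$$r_{jl}=\frac{|\lambda_j-\lambda_l|}{|\lambda_j+\bar\lambda_l|},\qquad \kappa_j=\frac{\prod_{l\ne j}r_{jl}}{2\operatorname{Re}\lambda_j},\qquad b_j=\frac1{\lambda_j+i\omega}.$$

Cauchy's determinant formula gives, for every principal submatrix,

$$\det K_S=\prod_{j\in S}\frac1{2\operatorname{Re}\lambda_j}\prod_{j<l\text{ in }S}r_{jl}^2=w(S)\prod_{j\in S}\kappa_j. \tag{6}$$

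Border $K_S$ with the extra point $\lambda_0=\epsilon-i\omega$, and let $b^\epsilon_j=1/(\lambda_j+\bar\lambda_0)$. Computing the Schur complement by the same formula gives

$$\frac1{2\epsilon}-(b_S^\epsilon)^*K_S^{-1}b_S^\epsilon=\frac1{2\epsilon}\prod_{j\in S}\left(1-\frac{4\epsilon\operatorname{Re}\lambda_j}{|\lambda_j+\bar\lambda_0|^2}\right).$$

Letting $\epsilon\downarrow0$ yields $b_S^*K_S^{-1}b_S=q(S)$. Expansion in principal minors now gives

$$\frac{\det\left(sK+\zeta bb^*+\operatorname{diag}(\kappa_jt_j)\right)}{\prod_j\kappa_j}=\sum_Sw(S)\left(s^{|S|}+\zeta q(S)s^{|S|-1}\right)\prod_{j\notin S}t_j. \tag{7}$$

This does not vanish when $s$, $\zeta$ and all $t_j$ have positive real parts, because the matrix then has positive definite Hermitian part.

*Step 2: restriction to closed sets.* Set $t_j=1$ for real $\lambda_j$. For each conjugate pair introduce a variable $\tau$, give its two members the values $t_j=\tau$ and $t_l=1/\tau$, and multiply (7) by $\tau$. The result is a polynomial with no zero in the product of the open right half-planes. A pair contributes $\tau$ if $S$ does not split it, and contributes $1$ or $\tau^2$ otherwise.

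Differentiating in a variable, or setting a variable to zero, preserves the absence of zeros in this domain unless the result vanishes identically [12]. These facts follow from the theorems of Gauss–Lucas and Hurwitz. Extract in this way the coefficient of the first power of every $\tau$. The result is $Z(s)+\zeta Z_1(s)/s$, where

$$Z(s)=\sum_{S\text{ closed}}w(S)s^{|S|},\qquad Z_1(s)=\sum_{S\text{ closed}}w(S)q(S)s^{|S|}.$$

It is not identically zero, since $Z(0)=1$. Hence it has no zero with $\operatorname{Re}s>0$ and $\operatorname{Re}\zeta>0$. Setting $\zeta=0$ shows that $Z$ has no zero with $\operatorname{Re}s>0$.

*Step 3: a positive real function.* Put $\Theta=Z_1/(sZ)$. If $\operatorname{Re}\Theta(s)<0$ at a point of the right half-plane, then $\zeta=-1/\Theta(s)$ would give a forbidden zero. Also $\Theta>0$ on the positive axis. Thus $\Theta$ maps the open right half-plane into itself and preserves that axis.

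By the Schwarz–Pick lemma, $\Theta$ does not increase hyperbolic distance to the positive axis. This is Brune's inequality $|\arg\Theta(s)|\le|\arg s|$ [15]. Hence $Z_1/Z=s\Theta$ has nonnegative imaginary part in the open first quadrant.

The function $Z_1/Z$ vanishes at $0$ and tends to $\bar q=q(\{1,\dots,\ell\})>0$ at infinity, so it is nonconstant. Its imaginary part is therefore strictly positive in the first quadrant and strictly negative in the fourth. In particular, its derivative is positive on the positive axis.

*Step 4: signs of coefficients.* Since $w(S)=w(S^c)$, we have $Z_1(1)/Z(1)=\bar q/2$. By Step 3, $s=1$ is the only zero of $2Z_1-\bar qZ$ in the open right half-plane, and it is simple.

The quotient $(2Z_1-\bar qZ)/(s-1)$ is thus a real polynomial with leading coefficient $\bar q>0$ and no zero in that half-plane. Factoring it into real linear and quadratic factors shows that its coefficients $c_j$ are nonnegative. Therefore

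$$\sum_{S\text{ closed}}w(S)[q(S)-q(S^c)]s^{|S|}=2Z_1-\bar qZ=\sum_{j=0}^{\ell-1}c_j(s^{j+1}-s^j).$$

Replacing each power $s^j$ by $\psi(j)$ proves (5). □

Fix a convex function $\Phi$ on $\{0,\dots,m\}$. For invertible $M$ define

$$F(M)=\mathbb E\,\Phi(\nu(UM)). \tag{8}$$

This function is bounded, and it is continuous by Lemma 1. It is *bi-invariant*, that is, unchanged by orthogonal multiplication on either side.

Let $E_{jl}$ be the matrix units, and put

$$\mathcal D_{jl}\varphi(A)=\frac d{dt}\varphi(Ae^{tE_{jl}})\Big|_{t=0},\qquad \mathcal L=\sum_{j,l}\mathcal D_{jl}\mathcal D_{lj}.$$

The operator $\mathcal L$ commutes with left and right translations of $GL_m(\mathbb R)$. It is symmetric for the Haar measure $d^\times A=|\det A|^{-m}dA$.

**Lemma 6**: Let $m\ge3$. Then $\mathcal LF\ge0$ in the sense of distributions. If $\Phi$ is not affine, then $F$ is not constant.

**Proof**: Let $\varphi\ge0$ be smooth with compact support in $GL_m(\mathbb R)$. We must show that $\mathcal I=\int F\,\mathcal L\varphi\,d^\times A$ is nonnegative. By averaging we may take $\varphi$ bi-invariant. Since $\mathcal D_{lj}\varphi=((\nabla\varphi)^TA)_{jl}$, and each $\mathcal D_{jl}$ preserves Haar measure,

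$$\mathcal I=\int\Phi(\nu(A))\operatorname{div}X\,dA,\qquad X=|\det A|^{-m}A(\nabla\varphi)^TA. \tag{9}$$

*Step 1: reduction to the stability boundary.* Let $\Sigma$ consist of the invertible matrices whose only imaginary eigenvalues are a simple pair $\pm i\omega$. Every other invertible matrix with imaginary eigenvalues has a real Schur form with two traceless $2\times2$ blocks. Those matrices form a semialgebraic set of codimension at least two.

Near a point of $\Sigma$, let $\vartheta(A)$ be the sum of the two critical eigenvalues, and let $\Pi$ be their spectral projection. Then $\Sigma=\{\vartheta=0\}$ locally, and $d\vartheta(X)=\operatorname{tr}(\Pi X)$. On $\Sigma$ we have $A\Pi A=-\omega^2\Pi$, so

$$d\vartheta(X)=-\omega^2|\det A|^{-m}\,d\varphi_A(\Pi).$$

Use Lemma 3 with block sizes $2$ and $\ell=m-2$:

$$T=\begin{bmatrix}B&C\\0&D\end{bmatrix},\qquad \vartheta=\operatorname{tr}B.$$

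On $\Sigma$ we have $\det B=\omega^2$ and $R(T)=\det(D^2+\omega^2I)$. As $\vartheta$ increases through zero, $\Phi(\nu)$ jumps by $\psi(\nu(D))$, where $\psi(j)=\Phi(j+2)-\Phi(j)$. Convexity makes $\psi$ nondecreasing.

Apply the Gauss–Green formula on the semialgebraic regions where $\nu$ is constant. With $\delta_0$ denoting the Dirac mass, this gives

$$\mathcal I=c\int\psi(\nu(D))\,\omega^{2-2m}|\det D|^{-m}\det(D^2+\omega^2I)\,d\varphi_T(\Pi)\,\delta_0(\operatorname{tr}B)\,dB\,dC\,dD. \tag{10}$$

The domain has $\det B>0$. The integral converges absolutely, being the flux of a bounded, compactly supported field through a semialgebraic hypersurface.

*Step 2: integration in $C$.* Put $\Lambda Y=BY-YD$. The relation $T\Pi=\Pi T$ gives

$$\Pi=\begin{bmatrix}I&\Lambda^{-1}C\\0&0\end{bmatrix}.$$

Let $\bar\varphi(B,D)=\int\varphi(T)\,dC$. It is bi-invariant in $B$ and in $D$. Integration by parts gives

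$$\int d\varphi_T(\Pi)\,dC=\frac d{dt}\bar\varphi(B+tI,D)\Big|_{t=0}-\operatorname{tr}(\Lambda^{-1})\,\bar\varphi(B,D).$$

For traceless $B$, the matrices $B+tI$ and $B-tI$ have the same Frobenius norm and determinant, hence the same singular values. The derivative therefore vanishes.

The eigenvalues of $\Lambda$ are $\pm i\omega-\xi$, where $\xi$ runs over the spectrum of $D$. That spectrum is closed under conjugation, so

$$\int d\varphi_T(\Pi)\,dC=\bar\varphi(B,D)\sum_\xi\frac{2\operatorname{Re}\xi}{|\xi+i\omega|^2}. \tag{11}$$

*Step 3: integration in $D$.* Fix $B$. Almost every $D$ has simple eigenvalues off the imaginary axis, with equal moduli only for conjugates. Ordering them by modulus determines an invariant flag with blocks of size one or two. Apply Lemma 3 to $D$, separately for each pattern of block sizes, and call the triangular factor $T'$.

Negating block rows of $T'$ is a left orthogonal multiplication. It preserves the domain of integration, $dT'$, $\bar\varphi$, $|\det T'|$ and $\det(T'^2+\omega^2I)$. We may therefore integrate only over Hurwitz $T'$ and sum over the choices of negated rows.

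Write the eigenvalues of a Hurwitz $T'$ as $-\bar\lambda_1,\dots,-\bar\lambda_\ell$. A choice of rows corresponds to a closed set $S$, and it replaces $-\bar\lambda_j$ by $\lambda_j$ for $j\in S$. This multiplies $R(T')$ by $w(S)$, makes $\nu(D)=|S|$, and turns the sum in (11) into $q(S)-q(S^c)$. The summed integrand is a nonnegative factor times the left side of (5). Hence $\mathcal I\ge0$.

Finally, suppose $\Phi$ is not affine, so that $\psi$ is not constant. Take the $\lambda_j$ real with ratios tending to infinity. Then every $w(S)\to1$, and the left side of (5), divided by $\bar q$, tends to

$$\sum_j\binom{\ell-1}{j}[\psi(j+1)-\psi(j)]>0.$$

Choosing $\varphi$ positive at a corresponding point of $\Sigma$ gives $\mathcal I>0$. A constant $F$ would give $\mathcal I=0$. □

**Theorem 1**: Let $A$ be an isotropic, almost surely invertible real $m\times m$ matrix. Let $\beta_m$ be binomial with parameters $m$ and $1/2$. For every convex $\Phi$ on $\{0,\dots,m\}$,

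$$\mathbb E\,\Phi(\nu(A))\le\mathbb E\,\Phi(\beta_m). \tag{12}$$

Equality holds if and only if $m\le2$ or $\Phi$ is affine. In particular,

$$\mathbb P(A\text{ is Hurwitz})\le2^{-m},\qquad \operatorname{Var}\nu(A)\le m/4. \tag{13}$$

**Proof**: The matrix $A$ has the law of $UA$ with $U$ independent of $A$. By conditioning, it suffices to compare $F(M)$ with $F_*=\mathbb E\,\Phi(\beta_m)$ for fixed invertible $M$.

The symmetry $U\mapsto-U$ makes the law of $\nu(UM)$ symmetric about $m/2$. This settles affine $\Phi$ and $m=1$. For $m=2$, we have $\nu=1$ exactly when the determinant is negative, which has probability $1/2$. The law is then binomial.

Let $m\ge3$. For a smooth, compactly supported probability density $\varrho$ on the group, put

$$F_\varrho(M)=\int\varrho(A)F(AM)\,d^\times A.$$

This function is smooth and bounded, and $\mathcal LF_\varrho\ge0$ by Lemma 6. It is invariant under right orthogonal multiplication, so $\mathcal D_{jl}F_\varrho=\mathcal D_{lj}F_\varrho$. The generator $\frac12\sum\mathcal D_{jl}^2$ of $G_t$ therefore acts on it as $\frac12\mathcal L$. By Itô's formula, $F_\varrho(MG_t)$ is a bounded submartingale. Letting $\varrho$ concentrate at the identity gives

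$$F(M)\le\mathbb E\,F(MG_t). \tag{14}$$

By Lemma 4, all ratios $\sigma_{j+1}(MG_t)/\sigma_j(MG_t)$ tend to zero almost surely. Bi-invariance, Lemma 2 and the independence of the pivot signs give $F(MG_t)\to F_*$. Bounded convergence in (14) proves (12).

If $\Phi$ is not affine, then $F$ is continuous, nonconstant and at most $F_*$. Hence $F<F_*$ on an open set, which meets both components of the group by bi-invariance. The elliptic diffusion $G_1$ has positive density on the identity component, so (14) gives $F(M)<F_*$.

For (13), take $\Phi=\mathbf 1_{\{0\}}$ and $\Phi(j)=(j-m/2)^2$. □

### 2.3 Further discussion

We now let the gain depend on $J$ in an arbitrary, possibly randomized, way. The dependence is measured by the mutual information $I(J;Q)$ in bits. A gain selected by a $b$-bit message has $I(J;Q)\le b$.

**Theorem 2**: Under Assumption 1, let $Q$ be any random invertible gain. Put $d=\mathbb E\,\nu(-JQ)$ and $p=\mathbb P(\nu(-JQ)=0)$. Then

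$$I(J;Q)\ge m[1-H(d/m)], \tag{15}$$

$$I(J;Q)\ge m-H(p)-(1-p)\log_2(2^m-1)\quad\text{if }p\ge2^{-m}, \tag{16}$$

$$p\le N2^{-m}\quad\text{if }Q\text{ takes at most }N\text{ values}. \tag{17}$$

For every such law of $J$, equality is approached by diagonal gains, at each $d\in[0,m]$, each $p\in[2^{-m},1]$ and each $N\le2^m$, respectively.

If $J$ is also confined to a compact set of invertible matrices, then the infimum of $I(J;Q)$ over gains making $-JQ$ almost surely Hurwitz is exactly $m$.

**Proof**: Let $\mathbb E_0$ denote expectation when $J$ and $Q$ are independent with their given marginal laws. In that case $-JQ$ is isotropic.

For $0<\theta<1$, the function $\Phi(j)=\theta^j(1-\theta)^{m-j}$ is convex. Theorem 1 gives $\mathbb E_0\Phi(\nu)\le2^{-m}$. The variational inequality for relative entropy then gives

$$I(J;Q)\ge\mathbb E\log_2\Phi(\nu)-\log_2\mathbb E_0\Phi(\nu)\ge m+d\log_2\theta+(m-d)\log_2(1-\theta).$$

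Taking the supremum over $\theta$ proves (15).

Under independence, the event $\nu=0$ has probability $p_0\le2^{-m}$. By data processing [16], $I(J;Q)$ is at least the relative entropy of Bernoulli$(p)$ with respect to Bernoulli$(p_0)$. This decreases in $p_0$ for $p_0\le p$, which proves (16). A union bound over the values of $Q$ proves (17).

For sharpness, take $\xi\in\{\pm1\}^m$ independent of $J$, and replace $\varepsilon_j$ by $\varepsilon_j\xi_j$ in (3). The signs $\varepsilon_j$ are independent and fair, so $I(J;Q)$ equals $m$ minus the entropy of $\xi$. By Lemma 2, $\nu(-JQ)$ tends almost surely to the number of negative entries of $\xi$ as $\delta\to0$.

For (15), let these entries be independently negative with probability $d/m$. For (16), give the all-positive vector probability $p$ and make the other vectors equally likely. For (17), keep $N$ sign patterns and use the correct one whenever it is available.

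For the last assertion, (16) gives the lower bound $m$. The fixed gain $J_1^T$ works for all $J$ near $J_1$, so compactness provides a finite list of $N_0$ gains covering all cases. Use $Q_\delta$ when it works and this list otherwise. If $Q_\delta$ fails with probability $\epsilon$, the resulting gain has entropy at most $m+H(\epsilon)+\epsilon\log_2N_0$. Finally, $\epsilon\to0$ as $\delta\to0$. □

The right side of (15) is the rate–distortion function of $m$ fair bits [16], with an unstable mode in the role of a wrong bit.

The gains used for sharpness have widely separated time scales. The next result determines exactly how much separation is needed to approach equality in (12).

**Theorem 3**: Let $m\ge3$, and let $\Phi$ be convex and not affine. A sequence of invertible matrices satisfies $F(M_n)\to\mathbb E\,\Phi(\beta_m)$ if and only if

$$\sigma_{j+2}(M_n)/\sigma_j(M_n)\to0,\qquad j=1,\dots,m-2. \tag{18}$$

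**Proof**: By bi-invariance, take $M_n$ diagonal with decreasing positive entries. It suffices to consider subsequences on which all consecutive ratios converge. Cut the diagonal into blocks wherever the ratio tends to zero. Condition (18) says that every block has size at most two.

Apply Lemma 2 to $UM_n$. Multiplying $U$ on the left by $\operatorname{diag}(U_1,U_2,\dots)$, with independent uniform orthogonal blocks, preserves its law and replaces $\Gamma_a$ by $U_a\Gamma_a$. By Lemma 1, the limiting law of $\nu(UM_n)$ is therefore that of

$$\sum_a\nu(U_a\Gamma_a\bar Q_a).$$

The summands are conditionally independent given the $\Gamma_a$.

If all blocks have size at most two, each summand is fair binomial, and so is the sum. Suppose one block has size $m_a\ge3$. By Theorem 1, replacing the other summands by binomials cannot decrease the expectation of $\Phi$. The function $j\mapsto\mathbb E\,\Phi(j+\beta_{m-m_a})$ is convex and not affine on $\{0,\dots,m_a\}$. The strict case of Theorem 1 then shows that the limit is below $\mathbb E\,\Phi(\beta_m)$. □

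Thus, for $J=UJ_0$, fixed gains approach success probability $2^{-m}$ only if the singular values of $J_0Q$ occupy at least $\lceil m/2\rceil$ separated scales.

These results concern the integrator structure (2). They make no claim about compensators with additional dynamics or controllers that identify $J$ online.

## 3 Aircraft outer-loop trajectory controller

### 3.1 Mathematical model

In the model of [1], the inputs $u=(\alpha,\mu,\eta)$ are the angle of attack, the bank angle and the throttle. Let $\chi$ and $\gamma$ be the heading and flight-path angles, and put

$$\mathbf t=\begin{bmatrix}\cos\gamma\cos\chi\\\cos\gamma\sin\chi\\\sin\gamma\end{bmatrix},\qquad \mathbf n=\cos\mu\,\frac{\partial\mathbf t}{\partial\gamma}+\sin\mu\begin{bmatrix}-\sin\chi\\\cos\chi\\0\end{bmatrix},\qquad \mathbf b=\frac{\partial\mathbf n}{\partial\mu}.$$

The acceleration $v$ equals $a_t\mathbf t+a_n\mathbf n$ plus gravity, where

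$$a_t=\frac{\eta T_{\max}\cos\alpha-D}{m_0},\qquad a_n=\frac{L+\eta T_{\max}\sin\alpha}{m_0}.$$

Here $m_0$ is the mass, and the lift $L$ and drag $D$ do not depend on $\chi,\gamma,\mu$. Differentiation gives

$$J=WJ_0,\qquad W=[\mathbf t\ \ \mathbf b\ \ \mathbf n],\qquad J_0=\begin{bmatrix}\partial_\alpha a_t&0&\partial_\eta a_t\\0&a_n&0\\\partial_\alpha a_n&0&\partial_\eta a_n\end{bmatrix}. \tag{19}$$

Fix the airspeed, altitude, $\alpha$ and $\eta$ so that $J_0$ is invertible. As the three angles vary, the wind-axes attitude $W$ runs through $SO(3)$. Most attitudes are not trim conditions, so we consider the solver modes with the aircraft state frozen.

### 3.2 Constant gains

**Corollary 1**: For every constant gain $Q$, the attitudes at which $-WJ_0Q$ is Hurwitz have Haar probability less than $1/4$ in $SO(3)$. The constant $1/4$ is sharp. A gain schedule covering all attitudes needs at least five gains.

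**Proof**: A singular $Q$ never works. For invertible $Q$, Theorem 1 gives probability less than $1/8$ on $O(3)$, hence less than $1/4$ on $SO(3)$. Four gains therefore cannot cover $SO(3)$.

Take $Q=K_sJ_0^T$ with $K_s=J_0^{-1}\operatorname{diag}(1,\delta,\delta^2)J_0^{-T}$. By Lemma 2, its success probability on $O(3)$ tends to $1/8$. Every success lies in $SO(3)$, because $\det(J_0Q)>0$. □

The gain used here is the transposed gain of [1], frozen at $W=I$.

## 4 Examples

The first example is the frozen exact inverse $Q=J_0^{-1}$ for the aircraft. The solver matrix $-W$ is Hurwitz exactly when the rotation angle $\theta$ of $W$ is below $\pi/2$. That angle has density $(1-\cos\theta)/\pi$ on $[0,\pi]$. The stable fraction of attitudes is therefore

$$\frac12-\frac1\pi\approx0.182,$$

compared with the supremum $0.25$.

The second example shows that Theorem 1 does not follow from sign symmetry alone. Let $E=\operatorname{diag}(\varepsilon_1,\varepsilon_2,\varepsilon_3)$ have independent fair signs, and put

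$$M=\begin{bmatrix}1&1&0\\0&0&1\\-1&-2&0\end{bmatrix},\qquad \det(sI+EM)=s^3+\varepsilon_1s^2+2\varepsilon_2\varepsilon_3s+\varepsilon_1\varepsilon_2\varepsilon_3.$$

The matrix $-EM$ is Hurwitz exactly when $\varepsilon_1=1$ and $\varepsilon_2=\varepsilon_3$. This has probability $1/4$, twice the isotropic bound, although the law is invariant under every change of row signs.

## 5 Conclusion

For high-gain integrators with an isotropic Jacobian, the trade-off between Jacobian information and unstable modes is exactly that of $m$ fair bits. Almost sure stability requires at least $m$ bits, and this is the exact infimum when the Jacobian ranges over a compact set of invertible matrices. The underlying result is a sharp binomial bound on the number of unstable eigenvalues of any invertible isotropic real matrix. For the aircraft model, no constant gain stabilizes the frozen-state solver on a quarter of all attitudes, and that fraction can be approached.
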